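# Conditional Variance Penalties and the Limits of Domain Shift Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional variance regularization (CoRe) penalizes the variation of a prediction across images of the same object. We ask which shifts a finite penalty protects against in a fully nonlinear model, and whether any other use of the same grouped images protects better. With squared loss, a penalty weight $\lambda$ covers exactly the shifts that change the odds of every style event by a factor of at most $\Gamma=1+\lambda$. Given pairs of images, no method can guarantee a worst-case error below $\Gamma_2=(\Gamma+1)^2/(4\Gamma)$ times the optimum, and the population CoRe classifier guarantees $\Gamma_2+1$. The choice of loss is decisive. Among differentiable convex margin losses, those with a finite minimizer attain the optimal factor asymptotically. All others, including the logistic loss, attain no finite factor. For groups of any size we determine the best possible guarantee exactly, at every value of the optimal error. On pairs it is attained by the standard deviation version of CoRe, while large groups call for different penalties. We also determine the finite-sample minimax regret up to universal constants.

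**Keywords:** Domain shift; Distributional robustness; Grouped observations; Surrogate losses; Minimax optimality

## 1 Introduction

A classifier that relies on lighting, posture or image quality can fail when the distribution of these *style* features changes. Heinze-Deml and Meinshausen (2017) observed that training sets often contain several images of one object. Their CoRe estimator penalizes the variance of the prediction, or of the loss, within such groups.

They give two theoretical arguments for it. One treats logistic regression with an infinite penalty when style acts linearly on the image. The other is a first-order expansion for small shifts and small style variance. Neither covers a finite penalty with nonlinear style effects and a substantial shift. Neither compares CoRe with other methods that receive the same groups.

We therefore ask: *how much protection can grouped observations provide, and does a conditional variance penalty extract all of it?*

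After an example and a review of related work, §2 describes the model and §3 the estimators. The results are in §4 and the proofs in the appendix. The contributions are as follows.

1. **Optimality of CoRe.** We identify the shifts covered by the variance penalty (Proposition 1). With squared loss, its worst-case ratio to the optimal robust error is within an additive 1 of the best that pairs allow (Theorem 1).
2. **The role of the loss.** This ratio is finite if and only if the margin loss attains its infimum (Theorem 2).
3. **The value of larger groups.** We find the exact guarantee for every group size (Theorem 3) and the number of groups needed to approach the resulting regret (Theorem 4).

### 1.1 Motivating example

Consider two eyeglass detectors. Detector A never errs on two thirds of all people, and errs on 60% of the images of the others. Detector B errs on 10% of the images of eight ninths of all people, and on every image of the others.

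Both have error rate 20%. Both misclassify both images of a pair with probability 12%. Their errors on pairs therefore have the same distribution.

Now let photographic conditions change, so that for each person the odds of a difficult image grow by a factor of 81. This is the strength of a shift that turns a 10% event into a 90% event. The error of A rises to 33% and that of B to 91%. We will see that this is the largest gap that pairs can conceal when the better detector has robust error 33%.

### 1.2 Related work

Yang et al. (2023) compare consistency penalties with data augmentation. Bai et al. (2025) bound the target risk of linear predictors trained on finitely many noisy pairs, including predictors trained with a quadratic penalty. For nonlinear predictors, Wei et al. (2021) and HaoChen et al. (2021) obtain guarantees from expansion or spectral properties of the graph of paired images. Our results need no unstable subspace and no assumption on this graph, and the lower bounds apply to every learning method.

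Theorems 1 and 2 compare a surrogate objective with classification error, in the tradition of Bartlett et al. (2006). Convex surrogates are known to fail calibration for adversarial error (Bao et al., 2020). Here exact consistency is impossible for any method, because pairs do not determine the robust error. The relevant question is whether a surrogate attains the unavoidable factor.

## 2 Setting

### 2.1 Causal model

We use the model of Heinze-Deml and Meinshausen (2017). An *object* is a pair $O=(Y,\mathrm{ID})$ of a label and an identifier. The core features are a function of $O$, and the style features are a function of $O$ and independent noise. The image $X$ is a function of core and style.

We require only that these functions be measurable. Hence any conditional law of $X$ given $O$ is allowed. Expectations refer to the training distribution unless stated otherwise.

### 2.2 Data

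We observe $m$ independent objects, each through a group of $k$ conditionally independent images. The labels and the grouping are known, and the identifiers carry no other information. All lower bounds remain valid if any number of ungrouped observations is added.

### 2.3 Domain shift robustness

Fix $\Gamma>1$. The map that multiplies the odds of a probability by $\Gamma$ is

$$\psi(p)=\psi_\Gamma(p)=\frac{\Gamma p}{1+(\Gamma-1)p}.$$

Let $Q_O$ be the training law of the style given $O$. The class $\mathcal F_\Gamma$ contains the distributions that keep the law of $O$ and replace each $Q_O$ by a law $\tilde Q_O$ with

$$\tilde Q_O(A)\le\psi(Q_O(A))\quad\text{for all events }A.\tag{1}$$

This includes every reweighting of styles whose largest and smallest weights have ratio at most $\Gamma$. The shift may depend on the label and on the identifier.

For a predictor $\theta$ with loss $\ell_\theta(X,Y)\in[0,1]$, put $p_\theta(s)=\Pr(\ell_\theta>s\mid O)$. Its robust loss is

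$$L(\theta)=\sup_{F\in\mathcal F_\Gamma}E_F\,\ell_\theta=E\int_0^1\psi(p_\theta(s))\,ds.\tag{2}$$

The second equality is the standard representation of a distortion risk (Föllmer and Schied, 2016), recalled in §A. For a classifier $g$, $L(g)$ refers to the 0–1 loss. We write $L^*$ for the infimum of $L$ over the predictors under consideration.

The original paper uses a Wasserstein ball in the latent style coordinates instead. In a nonlinear model the data do not determine the resulting loss. For example, let the style $U$ be standard normal, with distribution function $\Phi$, and put

$$X=Y\{\cos(\pi p)-\cos(\pi N\Phi(U))\}.$$

The law of the data is the same for every integer $N\ge1$. For $N=1$, the worst-case error of $\operatorname{sign}X$ over a fixed ball tends to 0 as $p\to0$. For fixed $p$, it tends to 1 as $N\to\infty$. Condition (1) does not depend on coordinates, and Proposition 1 shows that the penalty itself singles it out.

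Our results are expressed through

$$\rho=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad \Gamma_k=\Big(\frac{1+\rho^k}{1-\rho^k}\Big)^2 .$$

Thus $\Gamma_1=\Gamma$ and $\Gamma_2=(\Gamma+1)^2/(4\Gamma)$. For fixed $k$, $\Gamma_k\sim\Gamma/k^2$ as $\Gamma\to\infty$.

## 3 Estimators from grouped observations

### 3.1 Pooled estimator

The pooled estimator ignores the groups. Since $p\le\psi(p)\le\Gamma p$, a minimizer of the expected training loss has robust loss at most $\Gamma L^*$.

### 3.2 CoRe estimator

Let $Y\in\{-1,1\}$ and let $\varphi$ be a margin loss. The population objective with the conditional variance of the prediction is

$$\mathcal R_\lambda(f)=E\,\varphi(Yf(X))+\lambda\,E\operatorname{Var}(f(X)\mid O).\tag{3}$$

We minimize over all square-integrable scores $f$ and classify by $\operatorname{sign}f$, with ties broken arbitrarily. The objective depends only on the law of a pair, however large the groups are.

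A second version of CoRe penalizes the within-group standard deviation of the loss. A pair with losses $\ell_1,\ell_2$ contributes

$$\tfrac12(\ell_1+\ell_2)+\tfrac\lambda2|\ell_1-\ell_2|.\tag{4}$$

Its expectation is a conditional form of the mean–Gini criterion (Yitzhaki, 1982).

### 3.3 Estimators for larger groups

Every polynomial $P$ of degree at most $k$ has a unique expansion

$$P(p)=\sum_{l=0}^k h_l(P)B_l(p),\qquad B_l(p)=\binom kl p^l(1-p)^{k-l}.$$

We call the numbers $h_l$ its *weights*. Give a group with ordered losses $\ell_{(1)}\ge\dots\ge\ell_{(k)}$ the score

$$h_0+\sum_{l=1}^k(h_l-h_{l-1})\ell_{(l)}=\int_0^1h_{\#\{j:\,\ell_j>s\}}\,ds .$$

The average $\hat L_P(\theta)$ of these scores over groups is unbiased for

$$L_P(\theta)=E\int_0^1P(p_\theta(s))\,ds.$$

For $k=2$ and $P(p)=p+\lambda p(1-p)$, the score is (4).

To define the optimal polynomials, write

$$1-2p=\cos\omega,\qquad w=e^{i\omega},\qquad z=z(w)=\frac{w-\rho}{1-\rho w},\qquad r=\rho^k.$$

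For $\eta\in[-1,1]$ let

$$P_\eta(p)=\psi(p)+\frac{r}{2(1-r\eta)^2}\Big(|1-\eta z|^2+\operatorname{Re}\frac{w^k(z-\eta)^2}{z}\Big).\tag{5}$$

We show in §C that $P_\eta$ is a polynomial of degree at most $k$.

## 4 Optimal domain shift robustness

We first analyze the objective (3), and then compare it with all possible methods.

### 4.1 Robustness of CoRe with squared loss

A single object with margin $u=Yf(X)$ contributes $E(1-u)^2+\lambda\operatorname{Var}u$ to (3). The first result says exactly when this quantity bounds its error after a shift.

**Proposition 1 (Shifts covered by the penalty).** *Let $\Gamma=1+\lambda$. Two laws $Q,\tilde Q$ satisfy*

$$\tilde Q(u\le0)\le E_Q(1-u)^2+\lambda\operatorname{Var}_Q u$$

*for every measurable $u$ with $E_Qu^2<\infty$ if and only if they satisfy* (1).

We next compare CoRe with an arbitrary classifier $g$. Let $q=\Pr(g(X)\ne Y\mid O)$ and put

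$$U(g)=E[q+\lambda q(1-q)].$$

Let $\Delta(f)=\mathcal R_\lambda(f)-\inf\mathcal R_\lambda$ be the excess objective of a score.

**Theorem 1 (Near-optimality of the variance penalty).** *Let $\varphi(u)=(1-u)^2$ and $\Gamma=1+\lambda$. For every training distribution, score $f$ and classifier $g$,*

$$L(\operatorname{sign}f)\le L(g)+\Big(\sqrt{U(g)}+\sqrt{\Delta(f)}\Big)^2 .$$

*In particular, the population CoRe estimator $f_\lambda$ satisfies*

$$L(\operatorname{sign}f_\lambda)\le(\Gamma_2+1)L^*,$$

*where $L^*$ is the optimum over all classifiers.*

Both results are proved in §A. By Theorem 3(c) below, no method based on pairs can guarantee a factor smaller than $\Gamma_2$. A quadratic minimization followed by thresholding thus attains the optimal factor up to an additive 1.

Any sequence of fitted scores with $\Delta(f)\to0$ inherits this guarantee in the limit. Moreover, if $g$ depends only on the core features, then $q\in\{0,1\}$. The robust error of CoRe is then at most twice the training error of $g$, whatever the value of $\Gamma$.

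### 4.2 Dependence on the loss function

**Assumption 1.** The loss $\varphi:\mathbb R\to[0,\infty)$ is convex and differentiable, with $\varphi'(0)<0$.

Without a penalty, all such losses lead to a Bayes classifier (Bartlett et al., 2006), and hence guarantee the factor $\Gamma$. With a penalty they divide into two classes.

Let $\alpha_\varphi(\lambda,\Gamma)$ be the smallest $\alpha\in[1,\infty]$ such that $L(\operatorname{sign}f)\le\alpha L^*$ for every training distribution and every minimizer $f$ of (3). Here $\lambda$ and $\Gamma$ need not be related.

**Theorem 2 (Dichotomy for margin losses).** *Under Assumption 1 the following hold.*

*(a) If $\varphi$ attains its infimum, then $\alpha_\varphi(\lambda,\Gamma)<\infty$ for all $\lambda>0$ and $\Gamma>1$. Moreover,*

$$\alpha_\varphi(\lambda,\Gamma)/\Gamma_2\to1\qquad\text{whenever }\lambda\to\infty\text{ and }\lambda/\Gamma\to0.$$

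*(b) Otherwise $\alpha_\varphi(\lambda,\Gamma)=\infty$ for all $\lambda>0$ and $\Gamma>1$. For the logistic loss and fixed $\lambda$, there are distributions on two images with $L^*\le\epsilon$ and*

$$L(\operatorname{sign}f)\ge(1-o(1))\,\lambda\epsilon\log(1/\epsilon)\qquad(\epsilon\to0).$$

The proof is in §B. Part (b) applies to cross-entropy with a variance penalty on the logits, the combination used in most of the original experiments.

The mechanism is simple. Such a loss keeps increasing the logits of easy images. A few pairs that link an easy image to an ambiguous one then pull the ambiguous image across the decision boundary. A loss with a finite minimizer, such as the squared hinge, limits this force.

### 4.3 Exact limits for groups of any size

We now allow any finite class $\Theta$ of predictors with losses in $[0,1]$.

**Theorem 3 (Best possible guarantee).** *Let $k\ge1$ and $\Gamma>1$.*

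*(a) If $(\hat\theta,\hat\eta)$ minimizes $\hat L_{P_\eta}(\theta)$ over $\Theta\times[-1,1]$, then almost surely*

$$\limsup_{m\to\infty}L(\hat\theta)\le\psi_{\Gamma_k}(L^*)=\frac{\Gamma_kL^*}{1+(\Gamma_k-1)L^*}.$$

*(b) For every $v\in(0,1)$ and $K\ge2$, there are $K$ binary classifiers and $K$ training distributions with the same law of the data. Under the $j$th distribution, classifier $j$ has robust error $v$ and all the others have robust error $\psi_{\Gamma_k}(v)$.*

*(c) For every $v\in(0,1)$, there are two training distributions on three images with the same law of the data. Under both, the optimum over all classifiers is $v/2$. Every classifier has robust error at least $\psi_{\Gamma_k}(v)/2$ under one of them.*

*(d) For $k=2$ and fixed $\eta$, minimizing $\hat L_{P_\eta}$ is the CoRe estimator* (4) *with*

$$\lambda=\frac{\Gamma-1}{\sqrt\Gamma}\cdot\frac{1+\rho\eta}{1-\rho\eta}.$$

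The proof is in §C. In (b), any estimator selects a bad classifier with probability at least $1-1/K$ under one of the distributions. So the curve in (a) cannot be lowered at any point. In (c), even an estimator that may output any classifier fails with probability at least $1/2$. Letting $v\to0$ shows that it cannot guarantee a factor below $\Gamma_k$.

Two fixed choices of $\eta$ are of particular interest. The choice $\eta=1$ attains the optimal factor $\Gamma_k$, and $\eta=0$ attains the optimal additive regret $\rho^k$. On pairs these are CoRe with $\lambda=\Gamma-1$ and $\lambda=(\Gamma-1)/\sqrt\Gamma$, respectively.

The example of §1.1 lies on the curve for $k=2$. For its shift strength $\Gamma=81$ we obtain the following values.

| Group size $k$ | 1 | 2 | 3 | 5 | 10 | 30 |
|---|---|---|---|---|---|---|
| Optimal factor $\Gamma_k$ | 81 | 20.8 | 9.6 | 3.9 | 1.54 | 1.005 |
| Optimal regret $\rho^k$ | 0.80 | 0.64 | 0.51 | 0.33 | 0.11 | 0.001 |

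Under strong shifts, groups of size $k$ improve on pooling by a factor $k^2$. Familiar group losses improve on it by at most a factor of order $k$.

**Proposition 2.** *Let the weights of $P$ be nondecreasing or concave in $l$, with $h_k>h_0$. For the 0–1 loss, a minimizer of $L_P$ cannot guarantee a factor below $\Gamma/(4k)$.*

This covers the worst loss in a group. It also covers the variance and standard deviation penalties on the loss, with any $\lambda\ge0$.

### 4.4 Finitely many groups

Let $R(k,m,d)$ be the minimax value of $EL(\hat\theta)-L^*$ over training distributions, maximized over known classes of at most $2^d$ predictors with losses in $[0,1]$.

**Theorem 4 (Minimax regret).** *Let $\Gamma\ge4$, and let $k\ge1$ and $m\ge d\ge1$ be integers. Let $J$ be the largest $j\in\{0,\dots,k\}$ with*

$$(1+j/k)^{k+j}(1-j/k)^{k-j}\le m/d,$$

*where $0^0=1$. There are universal constants $c,C>0$ such that*

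$$c\big(\sqrt{d/m}+\rho^J\big)\le R(k,m,d)\le C\big(\sqrt{d/m}+\rho^J\big).$$

The proof is in §D. Up to rounding, $J$ has order $\min\{k,\sqrt{k\log(m/d)}\}$. Hence, as $\Gamma\to\infty$, the regret vanishes if and only if $m/d$, $k^2/\Gamma$ and $k\log(m/d)/\Gamma$ all diverge.

In the linear theorem of Heinze-Deml and Meinshausen, the grouping enters only through the count $m(k-1)$. In the nonlinear model, no number of small groups replaces large ones.

## 5 Further related work

Theorems 3 and 4 use the connection between repeated binary observations and moments of a mixing law, developed by Tian et al. (2017) and Vinayak et al. (2019). Davezies et al. (2021) use moment problems to bound average effects in fixed-effects logit models, where shifts of the log-odds also occur.

Zhang, Wen and Chen (2026) state the general duality between identification width and best polynomial approximation. Together with Chebyshev's formula for approximating a simple fraction (Achieser, 1956), that duality already yields the number $\rho^k$. Theorem 3 gives the whole curve and identifies its optimizers on pairs with CoRe. The same authors determine the minimax risk for pass@$N$ up to constants in the exponent. Zhang and Amini (2026) match rates for a voting functional in several ranges of the sample sizes. For our functional, Theorem 4 matches the risk itself, uniformly in all parameters.

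Several tools are borrowed. Capacities and truncation come from the theory of Dirichlet forms (Fukushima et al., 2011). The distributions in §C come from the correspondence between Schur functions and measures on the circle (Simon, 2005). In §D we sharpen the generating-function argument of Vinayak et al. (2019). Complex-analytic lower bounds for binomial observations appear in Polyanskiy et al. (2017).

## 6 Conclusion

Under strong shifts, pairs improve the worst-case guarantee of pooling by a factor of four, and CoRe obtains essentially all of this gain. The variance penalty does so exactly when the loss has a finite minimizer. Groups of size $k$ allow a factor $k^2$, but reaching it for large $k$ requires other penalties and many groups.

These are worst-case statements, and they concern shifts that reweight styles already possible in training. Theorems 1 and 2 treat binary labels and measure optimality against all scores. We have not addressed efficient minimization of $\hat L_{P_\eta}$ over large classes, nor tested on image data whether the effect in Theorem 2(b) matters in practice.

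# Appendix

## A Proofs of Proposition 1 and Theorem 1

**Formula (2).** Applying (1) to the events $\{\ell_\theta>s\}$ gives the upper bound. For equality, let $V$ be the upper-tail rank of the loss given $O$, with ties broken at random. Then $V$ is uniform on $[0,1]$. Reweight the style by $\psi'(V)$, averaged over the tie-breaking. Since $\psi'$ decreases, an event of probability $p$ receives mass at most $\int_0^p\psi'=\psi(p)$. Equality holds for the events $\{\ell_\theta>s\}$.

**Proof of Proposition 1.** Define the inner product

$$\langle e,e'\rangle_Q=E_Q[ee']+\lambda\operatorname{Cov}_Q(e,e')=E_Q[e(\Gamma e'-\lambda E_Qe')].$$

Taking $e=1-u$, both directions follow from the identity

$$\min\{\|e\|_Q^2:\ e\ge1\text{ on }A\}=\psi(Q(A)).\tag{6}$$

To prove it, put $p=Q(A)$. Let $e_A$ equal 1 on $A$ and $\lambda p/(1+\lambda p)$ elsewhere. Then $E_Qe_A=\psi(p)$, and

$$\Gamma e_A-\lambda E_Qe_A=\frac{\Gamma}{1+\lambda p}\,1_A.$$

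Every feasible $e$ therefore has $\langle e,e_A\rangle_Q\ge\psi(p)=\|e_A\|_Q^2$. The Cauchy–Schwarz inequality gives (6). ∎

Theorems 1 and 2 both test the optimality of $f$ in one direction, constructed from the competing classifier. Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

**Lemma 1.** *Let $|f|\le1$ and let $g$ be a classifier. Define*

$$u=Yf(X),\quad b=1\{g(X)\ne Y\},\quad h=g-f\,1\{fg>0\},\quad H=Yh(X),\quad v=H+b.$$

*Then $v=1-u_+$ when $b=0$, and $v=u_-$ when $b=1$. Moreover,*

$$(1-u)H\ge v^2-b^2,\qquad \operatorname{Cov}(1-u,H\mid O)\ge\operatorname{Var}(v\mid O)-\operatorname{Var}(b\mid O),\tag{7}$$

$$L(\operatorname{sign}f)\le L(g)+E\,\psi\big(\Pr(v=1\mid O)\big).\tag{8}$$

*Proof.* If $b=0$, then $fg=u$ and $H=1-u_+$. If $b=1$, then $fg=-u$ and $H=u_--1$. This gives the formulas for $v$ and shows that $|H|\le1$.

Put $t=1-u-(v+b)$. If $b=0$, then $t=u_-$, which is nonzero only where $H=1$. If $b=1$, then $t=-u_+$, which is nonzero only where $H=-1$. Thus $tH=|t|$, and

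$$\operatorname{Cov}(t,H\mid O)=E(|t|\mid O)-E(t\mid O)\,E(H\mid O)\ge0.$$

Since $1-u=(v+b)+t$ and $H=v-b$, we obtain (7).

Every error of $\operatorname{sign}f$ lies in $\{b=1\}\cup\{v=1\}$. As $\psi$ is increasing and subadditive, (8) follows. ∎

**Proof of Theorem 1.** Clipping $f$ to $[-1,1]$ preserves its sign and increases neither term of (3). So assume $|f|\le1$.

Equip $L^2$ with the equivalent Hilbert norm $\|Z\|^2=EZ^2+\lambda E\operatorname{Var}(Z\mid O)$. Multiplication by $Y$ is an isometry, because $Y=\pm1$ is a function of $O$. Hence $\mathcal R_\lambda(f)=\|Y-f\|^2$. It follows that $f_\lambda$ is the orthogonal projection of $Y$ onto the functions of $X$, and that $\Delta(f)=\|f-f_\lambda\|^2$.

By (7) and orthogonality,

$$\|v\|^2-\|b\|^2\le\langle1-u,H\rangle=\langle Y-f,h\rangle=\langle f_\lambda-f,h\rangle\le\sqrt{\Delta(f)}\,(\|v\|+\|b\|).$$

Therefore $\|v\|\le\|b\|+\sqrt{\Delta(f)}$, where $\|b\|^2=U(g)$. By (6), the last term of (8) is at most $\|v\|^2$. This proves the first claim.

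For $0<q\le1$, the inequality of arithmetic and geometric means gives

$$\frac{q+(\Gamma-1)q(1-q)}{\psi(q)}=\frac{(\Gamma-(\Gamma-1)q)(1+(\Gamma-1)q)}{\Gamma}\le\Gamma_2.\tag{9}$$

Hence $U(g)\le\Gamma_2L(g)$. Taking the infimum over $g$ proves the second claim. ∎

## B Proof of Theorem 2

**First part.** The smallest minimizer of $\varphi$ is positive. Rescale the scores so that it equals 1, which multiplies $\lambda$ by a fixed constant. Clipping a minimizer $f$ to $[-1,1]$ gives a minimizer with the same sign, so assume $|f|\le1$.

The function $\chi=-\varphi'/2$ is nonincreasing, positive on $[-1,1)$ and zero at 1. In the notation of Lemma 1, the derivative of (3) in the direction $h$ vanishes:

$$E[\chi(u)H]+\lambda E\operatorname{Cov}(1-u,H\mid O)=0.$$

We claim that $\chi(u)H\ge v\chi(1-v)-2\chi(-1)b$. For $b=0$, this holds because $H=v$ and $u\le1-v$. For $b=1$, it holds because $|\chi(u)H|$ and $v\chi(1-v)$ are both at most $\chi(-1)$. Using (7) and then (9), we obtain

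$$E[v\chi(1-v)]+\lambda E\operatorname{Var}(v\mid O)\le\Big(2\chi(-1)+\frac{\lambda\Gamma_2}{\Gamma-1}\Big)L(g).\tag{10}$$

Fix $\epsilon\in(0,1)$, condition on $O$, and put $p=\Pr(v=1\mid O)$. If $E(v\mid O)\le\epsilon$, then $\operatorname{Var}(v\mid O)\ge(1-\epsilon)^2p$. Otherwise, restricting to the event $\{v\ge\epsilon/2\}$ gives

$$E[v\chi(1-v)\mid O]\ge\tfrac\epsilon2\,\chi(1-\epsilon/2)=:c_\epsilon>0.$$

Since $\psi(p)\le\min(\Gamma p,1)$, inequalities (8) and (10) yield

$$\alpha_\varphi(\lambda,\Gamma)\le1+\frac{2\chi(-1)+\lambda\Gamma_2/(\Gamma-1)}{\min\{(1-\epsilon)^2\lambda/\Gamma,\ c_\epsilon\}}<\infty .$$

If $\lambda\to\infty$ and $\lambda/\Gamma\to0$, the right side is $(1+o(1))(1-\epsilon)^{-2}\Gamma_2$, and $\epsilon$ is arbitrary.

Conversely, the two distributions of Theorem 3(c) with $k=2$ have the same objective (3). It has a minimizer, since scores can be restricted to $[-1,1]^3$. Hence $\alpha_\varphi\ge\Gamma_2$.

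**Second part.** Now $\varphi'<0$ everywhere. Fix $K>0$ and take two images, labelled 0 and 1. Use three kinds of object.

- With probability $K\epsilon$, the label is $-1$ and the image is always 0.
- With probability $\epsilon$, the label is $+1$ and both images are equally likely.
- Otherwise, the label is $+1$ and the image is always 1.

Predicting $-1$ at 0 and $+1$ at 1 shows that $L^*\le\epsilon$. With $\pi_1=1-K\epsilon-\epsilon/2$, the objective is

$$\pi_1\varphi(f_1)+\tfrac\epsilon2\varphi(f_0)+K\epsilon\,\varphi(-f_0)+\tfrac{\lambda\epsilon}4(f_1-f_0)^2 .$$

It is coercive and therefore has a minimizer. Suppose a minimizer has $f_0\le0$. Stationarity in $f_0$ gives

$$\tfrac\lambda2(f_1-f_0)=\tfrac12\varphi'(f_0)-K\varphi'(-f_0)\le K|\varphi'(0)|.$$

In particular $f_1\le t:=2K|\varphi'(0)|/\lambda$. Stationarity in $f_1$ then gives

$$\pi_1|\varphi'(t)|\le\pi_1|\varphi'(f_1)|=\tfrac{\lambda\epsilon}2(f_1-f_0)\le K\epsilon|\varphi'(0)|.\tag{11}$$

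This is false for small $\epsilon$. So $f_0>0$, and $L(\operatorname{sign}f)\ge K\epsilon$. As $K$ was arbitrary, $\alpha_\varphi=\infty$.

For the logistic loss, $t=K/\lambda$ and $|\varphi'(t)|\ge e^{-t}/2$. Thus (11) also fails for $K=c\lambda\log(1/\epsilon)$, for every fixed $c\in(0,1)$ and small $\epsilon$. ∎

## C Proofs of Theorem 3 and Proposition 2

On the unit circle $|z|=1$, and direct computation gives

$$1-2\psi(p)=\operatorname{Re}z,\qquad z=-\rho+(1-\rho^2)\frac{w}{1-\rho w}.\tag{12}$$

**Part (a).** Since $z(1/w)=1/z(w)$, expression (5) is the restriction to the circle of the rational function

$$\frac12-\frac{z+z^{-1}}4+\frac{r}{2(1-r\eta)^2}\Big[1+\eta^2-\eta(z+z^{-1})+\frac{w^k}2\Big(z-2\eta+\frac{\eta^2}z\Big)+\frac{w^{-k}}2\Big(\frac1z-2\eta+\eta^2z\Big)\Big].$$

This function is invariant under $w\mapsto1/w$. At $w=\rho$, where $z$ has a simple zero, the coefficient of $1/z$ is

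$$-\frac14+\frac r{2(1-r\eta)^2}\Big(-\eta+\frac{r\eta^2}2+\frac1{2r}\Big)=0.$$

So there is no pole at $\rho$, nor by symmetry at $1/\rho$. The poles at $0$ and $\infty$ have order at most $k$. Hence $P_\eta$ is a polynomial of degree at most $k$ in $w+1/w$, and thus in $p$.

Because $|z-\eta|=|1-\eta z|$, the parenthesis in (5) lies between $0$ and $2|1-\eta z|^2$. By (12), $|1-\eta z|^2=1-2\eta(1-2\psi)+\eta^2$. Integrating, and writing $L=L(\theta)$ and $x=1-2L$, we obtain

$$L\le L_{P_\eta}(\theta)\le L+\frac{r(1-2\eta x+\eta^2)}{(1-r\eta)^2}.\tag{13}$$

The right side is $L+r$ for $\eta=0$, and $\Gamma_kL$ for $\eta=1$. For $\eta=(x-r)/(1-rx)\in[-1,1]$ it is

$$L+\frac{r(1-x^2)}{1-2rx+r^2}=L+\frac{4rL(1-L)}{(1-r)^2+4rL}=\psi_{\Gamma_k}(L).$$

At $x=r$ this equals $L+r$, so the largest gap between the curve and the diagonal is $\rho^k$.

The functional $\hat L_P$ is linear in $P$, and the coefficients of $P_\eta$ are bounded in $\eta$. By the strong law, $\hat L_{P_\eta}(\theta)\to L_{P_\eta}(\theta)$ uniformly in $(\theta,\eta)$. Apply the left inequality of (13) to $\hat\theta$ and the right one to a minimizer of $L$. This proves (a).

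**Two indistinguishable laws.** We use Herglotz's theorem in the following form (Simon, 2005, §1.3). If $s$ is an analytic map of the unit disc into itself, there is a probability measure $\sigma$ on the circle with

$$\int\frac{w}{1-\xi w}\,d\sigma(w)=\frac{s(\xi)}{1-\xi s(\xi)},\qquad|\xi|<1.$$

For $c\in(-1,1)$, apply it to $s_\pm(\xi)=(c\pm\xi^k)/(1\pm c\xi^k)$. These two functions agree through order $\xi^{k-1}$. So the resulting measures $\sigma_\pm$ have the same integrals of $w,\dots,w^k$. The laws $\mu_\pm$ of $p=(1-\operatorname{Re}w)/2$ therefore share their first $k$ moments.

Put $v_\pm=\int\psi\,d\mu_\pm$. Taking $\xi=\rho$ and using (12) gives $1-2v_\pm=z(s_\pm(\rho))$. The function $o(x)=(1-x)/(1+x)$ satisfies $o\big(\frac{x+y}{1+xy}\big)=o(x)o(y)$, so

$$\frac{v_\pm}{1-v_\pm}=o(-\rho)\,o(c)\,o(\pm r).$$

The ratio of these odds is $o(-r)/o(r)=\Gamma_k$, which means $v_-=\psi_{\Gamma_k}(v_+)$. As $c$ varies, $v_+$ takes every value $v\in(0,1)$.

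**Part (b).** Let $X\in\{-1,1\}^K$, and let classifier $j$ predict $X_j$. Each object has a uniform label and independent parameters $p_1,\dots,p_K$. Given the object, the events $\{X_j\ne Y\}$ are independent with probabilities $p_j$. Under the $j$th distribution, $p_j\sim\mu_+$ and all other parameters have law $\mu_-$. The law of a group depends only on the first $k$ moments of each parameter, so it is the same for all $j$.

**Part (c).** Let $Y$ be uniform. An object with parameter $p$ produces $X=0$ with probability $p$, and $X=Y$ otherwise. Give $p$ the law $\mu_+$ in one class and $\mu_-$ in the other. The two assignments give the same law of the data.

A classifier errs at $X=0$ on one of the two classes. This costs $v_+/2$ or $v_-/2$, depending on the assignment. Errors at $X=\pm1$ can only increase its robust error.

**Part (d).** Write $P_\eta=c_0+c_1p+c_2p(1-p)$. Evaluating (5) at $w=\pm1$ gives $P_\eta(0)=r(1-\eta)^2/(1-r\eta)^2$ and $P_\eta(1)=1$. The coefficient of $w^2$ equals $-c_2/16$, and is found by letting $w\to\infty$, where $z\to-1/\rho$. With $r=\rho^2$ we get

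$$c_1=\frac{(1-\rho^2)(1-\rho^2\eta^2)}{(1-r\eta)^2}>0,\qquad c_2=\frac{4\rho(1+\rho\eta)^2}{(1-r\eta)^2}.$$

The penalty weight is $c_2/c_1$. The claim follows from $4\rho/(1-\rho^2)=(\Gamma-1)/\sqrt\Gamma$. ∎

**Proof of Proposition 2.** Normalize so that $h_0=0$ and $\max_lh_l=1$. Then $h_l\ge0$ and $P(p)\le kp$.

There is a law $\mu$ with $\int P\,d\mu\ge1/4$. For nondecreasing weights, take the point mass at 1. For concave weights, take the uniform law, which gives $\sum_lh_l/(k+1)\ge k/(2k+2)$.

Let one classifier err with probability $p$ on every object. Let another have error probability drawn from $\mu$ on a fraction $\epsilon>4kp$ of the objects, and zero on the rest. The first has smaller $L_P$, yet the ratio of robust errors is at least $\psi(p)/\epsilon$. Let $\epsilon\downarrow4kp$ and then $p\downarrow0$. ∎

## D Proof of Theorem 4

Throughout, $C$ denotes universal constants. Put $\delta=\sqrt{d/m}$, $\kappa=\log(1/\rho)\le\log3$ and $t_j=j/k$. Let $T_j=\cos j\omega$, regarded as a polynomial in $p$. By (12),

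$$\psi=\frac{1+\rho}2-\sinh\kappa\sum_{j\ge1}\rho^jT_j.\tag{14}$$

For $j\le k$, write the left side of the condition defining $J$ as $e^{2\Lambda_j}$. Then

$$\Lambda_j=\sup_{\tau\ge0}\,(j\tau-k\log\cosh\tau)=k\sum_{n\ge1}\frac{t_j^{2n}}{2n(2n-1)} .$$

The series shows that $\Lambda_j/j^2$ increases, and that $j^2/(2k)\le\Lambda_j\le\frac j2\operatorname{artanh}t_j$.

### D.1 Lower bound

**Two nearby laws.** Fix $n\ge2$ and $\tau\ge0$, and put $G(w)=(1-\rho^2)/(1-\rho w)^2$. On the unit circle, $|G|$ is a Poisson kernel. Let $\nu$ and $\mu_G$ be the images under $\omega\mapsto p$ of the measures

$$\operatorname{Re}[w^nG(w)]\,\frac{d\omega}{2\pi}\qquad\text{and}\qquad|G(w)|\,\frac{d\omega}{2\pi}.$$

Then $\mu_G$ is a probability measure, $|\nu|\le\mu_G$, and $\nu$ annihilates $1$ and $p$. Expanding $G$ and using (14) gives $\int\psi\,d\nu=-\rho^{n-1}/4$.

Extend $p$ by $p(w)=-(1-w)^2/(4w)$. The mean of $B_l(p(w))w^nG(w)$ is the same on the circles $|w|=1$ and $|w|=e^{-\tau}$. On the smaller circle, $|p|+|1-p|=\cosh\tau$, and $|G|$ has mean at most 1. Let $\tilde\mu$ be the law of $|p|/\cosh\tau$ there, under the density proportional to $|G|$. Then

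$$\Big|\int B_l\,d\nu\Big|\le\epsilon\int B_l\,d\tilde\mu\quad\text{for all }l,\qquad\text{where }\epsilon=e^{-n\tau}\cosh^k\tau .$$

For $0<a\le1$, define the probability measures $\mu_\pm=\frac12(\tilde\mu+\mu_G\mp a\nu)$. Their integrals of $\psi$ differ by $g=a\rho^{n-1}/4$. The probabilities $\int B_l\,d\mu_\pm$ have the form $\pi_l(1\pm e_l)$, with $|e_l|\le a\epsilon$.

We use two choices of parameters.

- Take $n=2$, $a=\delta/2$ and $\tau=0$.
- Take $n=\max(J,1)+1$, $a=1/2$, and $\tau$ with $\epsilon\le\delta$. Such a $\tau$ exists because either $n>k$ or $\Lambda_n>\log(1/\delta)$.

Both give $|e_l|\le\delta/2$. One of them gives $g\ge\rho(\delta+\rho^J)/16$.

**Reduction to testing.** Give each object a visible type $t$, uniform on $\{1,\dots,d\}$, and a uniform label. For $\sigma\in\{-1,1\}^d$, draw its parameter $p$ from $\mu_{\sigma_tY}$. Its images equal $(t,0)$ with probability $p$ and $(t,Y)$ otherwise.

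Predictor $\theta\in\{-1,1\}^d$ outputs $\theta_t$ at $(t,0)$ and the visible label elsewhere. Its regret is $g/(2d)$ times the Hamming distance between $\theta$ and $\sigma$.

Ungrouped observations have the same law for all $\sigma$. If one coordinate of $\sigma$ is flipped, the Hellinger affinity for one group is at least $1-\delta^2/(4d)=1-1/(4m)$. For the whole sample it is at least $3/4$, so the total variation distance is at most $2/3$. Under a uniform $\sigma$, each coordinate is therefore estimated wrongly with probability at least $1/6$. Hence $R\ge g/12$.

### D.2 Upper bound

Put $M=\max(1,\rho^Je^{\Lambda_J})$. We construct a polynomial $P$ of degree at most $J$ with

$$\|P-\psi\|_\infty\le C\rho^J,\qquad\max_l|h_l(P)|\le CM.\tag{15}$$

By Hoeffding's inequality and a union bound, a minimizer of $\hat L_P$ then has expected regret at most $C(\rho^J+M\delta)$. This suffices, because $e^{\Lambda_J}\le1/\delta$.

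For $J=0$, take $P=0$. Assume from now on that $J\ge1$. The weights $h_0=P(0)$ and $h_k=P(1)$ are controlled by the first bound in (15), so fix $0<l<k$. Define

$$x=l/k,\qquad a=2\sqrt{x(1-x)},\qquad\gamma_j=\frac{1-t_j}{1+t_j},\qquad D_j=T_{j-1}-\gamma_jT_{j+1}.$$

**Lemma 2.** *For $1\le j\le k$:*

*(i) $|h_l(T_j)|\le Ce^{\Lambda_j}$ if $a\ge2t_j$;*

*(ii) $|h_l(T_j)|\le Ce^{1.2\Lambda_j}$;*

*(iii) $|h_l(D_j)|\le Ca\,e^{\Lambda_{j+1}}$ if $j<k$.*

*Proof.* Expand

$$e^{ij\omega}=\big(\cos\tfrac\omega2+i\sin\tfrac\omega2\big)^{k+j}\big(\cos\tfrac\omega2-i\sin\tfrac\omega2\big)^{k-j}$$

and take real parts. This shows that $(-1)^l\binom klh_l(T_j)$ is the coefficient of $\xi^{2l}$ in $(1+\xi)^{k+j}(1-\xi)^{k-j}$.

Apply Cauchy's formula on the circle $\xi=\sqrt{x/(1-x)}\,e^{i\zeta}$, and put $u=a\cos\zeta$ and $W=(1+\xi)/(1-\xi)$. We use the bound $B_l(x)\ge(8kx(1-x))^{-1/2}$ (MacWilliams and Sloane, 1977, Ch. 10, Lemma 7). For real coefficients $c_j$ this gives

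$$\Big|h_l\Big(\sum_jc_jT_j\Big)\Big|\le a\sqrt{k}\int_0^\pi(1-u^2)^{k/2}\Big|\sum_jc_jW^j\Big|\,d\zeta .\tag{16}$$

Since $|W|^2=(1+u)/(1-u)$, Pinsker's inequality for the Bernoulli laws with means $(1+t_j)/2$ and $(1+u)/2$ yields

$$(1-u^2)^{k/2}|W|^j\le\exp\{\Lambda_j-k(u-t_j)^2/2\}.\tag{17}$$

For (i), split the integral in (16). Where $|\cos\zeta|\le3/4$, substitute $u$, using $\sin\zeta\ge1/2$. Elsewhere $|u-t_j|\ge a/4$, and $a\sqrt k\,e^{-ka^2/32}\le C$.

For (ii), it remains to treat $a<2t_j$. Then $a\sqrt k\le2\sqrt{2\Lambda_j}\le Ce^{0.2\Lambda_j}$, and (16) and (17) give the claim.

For (iii), observe that $(1-u)W=1-2x+ia\sin\zeta$, whose conjugate is $(1+u)/W$. Hence

$$(1+t_j)(W^{j-1}-\gamma_jW^{j+1})=-2ia\sin\zeta\;W^j+(t_j-u)(W^{j-1}+W^{j+1}).$$

Substituting $u$ shows that the first term contributes at most $Cae^{\Lambda_j}$ to (16). For the second term, use (17) and

$$|t_j-u|\,e^{-k(u-t_{j\pm1})^2/2}\le2/\sqrt k.\qquad∎$$

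**Construction.** We truncate (14) and express its highest terms through the $D_j$. Let $j_0$ be the smallest integer in $[J/2,J]$ with $\gamma_{j_0}\le\rho^3$, or $j_0=J$ if there is none. Set $\beta_j=0$ for $j\le j_0$, and

$$\beta_{j+1}=\rho^j+\gamma_{j-1}\beta_{j-1}\qquad(j_0\le j\le J-2).$$

Define

$$S=\sum_{1\le j<j_0}\rho^jT_j+\sum_{j_0<j<J}\beta_jD_j,\qquad P=\frac{1+\rho}2-S\sinh\kappa .$$

Suppose the second sum is nonempty, and put $\gamma=\gamma_{j_0}\le\rho^3$. The $\gamma_j$ decrease, so induction gives $\beta_{j+1}\le\rho^j/(1-\gamma\rho^{-2})$. Also,

$$1-\gamma\rho^{-2}\ge1-\gamma^{1/3}\ge\max\{1-\rho,\ J/(6k)\}.$$

Therefore

$$\beta_j\le C\rho^j\min(1/\kappa,\ k/J).\tag{18}$$

The coefficient of $T_j$ in $S$ equals $\rho^j$ for $1\le j\le J-2$. For $j=J-1$ and $j=J$, its modulus is at most $C\rho^J/\kappa$. Comparison with (14) proves the first bound in (15).

**Bounding the weights.** For $j\le J$ we have

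$$\Lambda_j\le(j/J)^2\Lambda_J\le\kappa j^2/J+\log M.\tag{19}$$

Consequently,

$$\sum_{j=1}^J\rho^je^{\Lambda_j}\le M\sum_{j=1}^Je^{-\kappa\min(j,J-j)/2}\le CM/\kappa.\tag{20}$$

If $a\ge2J/k$, then Lemma 2(i), inequality (20) and the bound on the last two coefficients give $|h_l(S)|\le CM/\kappa$.

Now let $a<2J/k$. By (18), $a\beta_j\le C\rho^j$. So Lemma 2(iii) and (20) bound the contribution of the second sum in $S$ by $CM/\kappa$. Each index $j$ in the first sum falls under one of two cases.

- If $j<J/2$, then (19) gives $1.2\Lambda_j\le0.6\kappa j+\log M$.
- If $\gamma_j>\rho^3$, then $\operatorname{artanh}t_j<3\kappa/2$, and so $1.2\Lambda_j\le0.9\kappa j$.

By Lemma 2(ii), the first sum contributes at most $CM\sum_je^{-0.1\kappa j}\le CM/\kappa$. Multiplying by $\sinh\kappa\le C\kappa$ gives the second bound in (15). ∎
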